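# When Is a Copula Flow a Copula? The Link Decides

Claude

*Autonomous unpublished manuscript*

## Abstract

A copula flow conjugates an invertible network with a CDF, which we call its link. Exact modeling of a tail belief requires the marginals of the flow to be uniform, but training makes them only approximately so. In this paper we ask what dependence a finite network can still express once its marginals are exactly uniform, and we make two contributions for ReLU networks of arbitrary size. First, we show that the two customary links are rigid. With the sigmoid link the only bivariate copula flow that is a copula is the independence copula. With the Gaussian link only Gaussian copulas arise, in any dimension. For bivariate flows with either link, exactness in the tails alone already excludes tail dependence. Second, we show that the Laplace link has no such rigidity. Two neurons give exact marginals with any tail dependence coefficient in $(0,1)$, and exact copula flows are dense in total variation among bivariate copulas with a density.

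## 1 Introduction

Separating a distribution into its marginals and its copula lets a generative model combine learned dependence with prescribed tails. Wiese, Knobloch and Korn [1] built *copula and marginal flows* (*CM flows*) on this idea. Their copula flow maps a uniform vector $U$ to

$$\tilde C=\Psi\circ g\circ\Psi^{-1}(U),$$

where $g$ is an invertible network and the *link* $\Psi$ is an invertible CDF applied componentwise. In their implementation $\Psi$ is the sigmoid. Each $\tilde C_i$ then passes through an increasing marginal flow, which near $0$ and $1$ is the quantile function of a prescribed *tail belief*. A belief is therefore met precisely when

$$\mathbb P(\tilde C_i\le u)=u\qquad\text{for all }u\in I_i,\tag{1}$$

where $I_i$ is the corresponding interval at $0$ or $1$. We call the flow *exact on* $I_1\times\dots\times I_d$ if (1) holds for all $i$, the $I_i$ being nonempty open subintervals of $(0,1)$. The law of $\tilde C$ is a copula if and only if the flow is exact on $(0,1)^d$.

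In [1] property (1) is achieved approximately, and its exact attainment is left as future work. One might expect the remaining error to be a matter of training or network size, and the link to be a mere change of scale. We show that both expectations are wrong for ReLU networks. Whether (1) is compatible with dependence is decided by the link, and two links with the same exponential tails give opposite answers.

## 2 Main Results

By a *ReLU network* we mean a continuous piecewise affine map with finitely many pieces (Definition 5). Depth, width and the real weights are unrestricted. The results fall into two parts.

### 2.1 Rigidity of the Sigmoid and Gaussian Links

**Theorem 1.** *Let $\Psi$ be the sigmoid and $g:\mathbb R^2\to\mathbb R^2$ a bijective ReLU network. If the flow is exact on $I_1\times I_2$, then $\tilde C_1$ and $\tilde C_2$ are independent conditionally on $\tilde C\in I_1\times I_2$. If it is exact on $(0,1)^2$, then $g$ is a signed permutation of the coordinates.*

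For the Gaussian link we need neither invertibility nor a restriction on the dimensions.

**Theorem 2.** *Let $\Psi$ be the standard Gaussian CDF and $g:\mathbb R^{d_0}\to\mathbb R^{d_1}$ any ReLU network. If the flow is exact on $I_1\times\dots\times I_{d_1}$, then the CDF of $\tilde C$ coincides with a Gaussian copula on that box. If it is exact on $(0,1)^{d_1}$, then $g$ is linear.*

In particular, a ReLU network with Gaussian input has a Gaussian scalar output only if it is affine.

The *upper tail dependence coefficient* is $\lim_{u\uparrow1}\mathbb P(\tilde C_1>u\mid\tilde C_2>u)$, and the lower one is defined analogously.

**Corollary 3.** *Consider a bivariate CM flow with a bijective ReLU network and the sigmoid or Gaussian link. If it meets both upper tail beliefs, its upper tail dependence coefficient is zero. The same holds for the lower tails.*

### 2.2 Exact Copula Flows with the Laplace Link

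**Theorem 4.** *Let $\Psi$ be the CDF with density $\frac12e^{-|z|}$. For every bivariate copula $C$ with a density and every $\varepsilon>0$ there is a bijective ReLU network $g(z)=(f(z),z_2)$ such that the law of $\tilde C$ is a copula within total variation distance $\varepsilon$ of $C$.*

Approximation in the Jensen–Shannon divergence, the criterion used in [1], follows. So does weak approximation of every bivariate copula.

### 2.3 Structure

Section 3 reviews the literature. Section 4 proves the rigidity results and Section 5 constructs exact flows with the Laplace link. Section 6 concludes. The proofs of three lemmas are deferred to Appendix A.

## 3 Related Work

Later work on the tails of flows has mainly concerned asymptotics and architectures. Jaini et al. [5] study the tail classes that Lipschitz triangular flows can reach. COMET flows [6] adapt CM flows to tail dependence. Lafon et al. [7] show that ReLU networks with i.i.d. heavy-tailed noise have discrete angular measures. In recent flow-based copula models [8] the uniformity of the trained marginals is still assessed empirically. Universality theorems for flows [9, 10] are approximation results and impose no exact marginal constraint.

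Closest to our rigidity theorems are results on matching a *joint* law exactly. Kong and Chaudhuri [11] derive local obstructions for certain ReLU flows, and Kivva et al. [12] prove identifiability of piecewise affine images of Gaussian mixtures under injectivity assumptions. Those arguments compare densities locally. A marginal density is an integral across many pieces, whose errors may compensate each other, and Theorem 4 shows that they sometimes do. For analytic maps, preservation of normality is a classical question of Linnik and Eidlin [13]. We know of no earlier form of Theorems 1, 2 or 4.

Several tools are borrowed. Expressing polyhedral volumes as iterated integrals goes back to Schläfli and Aomoto [14]. The independence criterion for such integrals is due to Deneufchâtel et al. [15], and we verify its hypothesis by Liouville's classical argument. The identity behind Example 13 is that of the Laplace autoregressive process (see [16]).

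## 4 Rigidity of Copula Flows

### 4.1 Setup

**Definition 5 (ReLU Network).** A continuous map $\mathbb R^{d_0}\to\mathbb R^{d_1}$ is a *ReLU network* if it is affine on each of finitely many convex polyhedra that cover $\mathbb R^{d_0}$ and have nonempty disjoint interiors. These polyhedra are its *pieces*.

These are exactly the maps computed by finite networks with ReLU activations [4]. They include NICE flows [2] and constant-scale Real NVPs [3] with ReLU conditioners, as well as invertible residual ReLU networks. Input-dependent scales are discussed in Section 4.4.

The noise $Z=\Psi^{-1}(U)$ has i.i.d. components with CDF $\Psi$. Condition (1) says that $g_i(Z)$ has CDF $\Psi$ on $J_i:=\Psi^{-1}(I_i)$.

### 4.2 The Sigmoid Link

Let $\sigma(z)=1/(1+e^{-z})$, $\psi=\sigma'$ and $\psi_a(u)=\psi(u/a)/a$ for $a>0$. The poles of $\sigma$ form the set $\Omega=\pi i(2\mathbb Z+1)$. They are simple with residue $1$, and

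$$\psi_a(u)=-a\sum_{\omega\in a\Omega}(u-\omega)^{-2}.\tag{2}$$

Let $f:\mathbb R^2\to\mathbb R$ be a ReLU network. Removing finitely many points splits $\mathbb R$ into open intervals $J$ with the following property. Each piece either misses $f^{-1}(J)$, or meets every level set $\{f=x\}$, $x\in J$, in a nondegenerate segment, ray or line whose endpoints are affine in $x$. Call an interval with this property *regular*, and consider only pieces that meet $f^{-1}(J)$.

A piece is *oblique* if $f$ depends on both variables there. After reflecting the axes, which preserves the law of $Z$, we have $f=az_1+bz_2+c$ on such a piece, with $a,b>0$. We call $c$ its *intercept*. Its contribution to the density of $f(Z)$ on $J$ is

$$\int_{\ell^-(x)}^{\ell^+(x)}\psi_a(u)\,\psi_b(x-c-u)\,du,\tag{3}$$

where each limit is affine or infinite. Any other piece contributes a term of the form $\psi_a(x-c)\,[\sigma(\ell^+(x))-\sigma(\ell^-(x))]$.

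Let $p_c$ be the sum of the terms (3) with intercept $c$, and let $q$ be the sum of the non-oblique terms. These formulas define real-analytic functions on all of $\mathbb R$, and the density on $J$ is $q+\sum_cp_c$.

**Definition 6 (Marks).** Let $\ell$ be a limit in (3), with sign $\epsilon=1$ if it is the upper limit and $\epsilon=-1$ otherwise. If $\ell$ is finite, it gives rise to two *marks* of intercept $c$,

$$(\epsilon,a,b,\ell)\qquad\text{and}\qquad(-\epsilon,b,a,x-c-\ell),$$

which we call *partners*. In sums over marks we count with multiplicity and denote the entries of every mark by $(\epsilon,a,b,\ell)$.

When $x$ is complex, a mark produces a logarithmic branch point wherever $\ell(x)$ hits a pole of $\psi_a$. The next lemma, proved in Appendix A, records what it means for these branch points to cancel.

**Lemma 7.** *Suppose the density of $f(Z)$ on a regular interval extends to a meromorphic function on $\mathbb C$. Then for every $c$:*

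1. *$p_c$ is meromorphic on $\mathbb C$, and its poles off the line $\operatorname{Re}x=c$ are simple;*
2. *for all $x^*,\zeta\in\mathbb C$ we have $\sum\epsilon ab=0$, where the sum is over the marks of intercept $c$ with $\ell$ nonconstant, $\ell(x^*)\in a\Omega$ and $\zeta-\ell(x^*)\in b\Omega$.*

**Proposition 8.** *Suppose that on an open interval $J$ the variable $f(Z)$ has a density which extends to a meromorphic function on $\mathbb C$ with poles of order at most two. Then no oblique piece meets $f^{-1}(J)$.*

*Proof.* Suppose one does. After shrinking $J$ and replacing $f$ by $\pm(f-c)$, we may assume that $J$ is regular, that this piece has intercept $0$, and that $J$ contains a point $x_0>0$. In Steps 1–3 all oblique pieces and marks have intercept $0$. We first show that bounded segments cannot cancel among themselves, and then that unbounded ones create a triple pole.

*Step 1: grouping the marks.* Write $\ell(x)=\lambda x+\mu$, so that the partner carries $(1-\lambda)x-\mu$. Nonconstant marks with the same root $\tau=-\mu/\lambda$ form a *group*, and for them we set $k=\lambda$. The nonzero constant marks form one further group, with $k=\mu$. Marks with $\ell\equiv0$ contribute nothing to the sums over marks below. Within a group, the function $\ell/k$ is the same for all marks.

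We claim that for every group and all $w,\zeta\in i\mathbb R$,

$$\sum_{\text{group}}\epsilon ab\;\mathbf 1[kw\in a\Omega,\ \zeta-kw\in b\Omega]=0.\tag{4}$$

For the group with root $\tau$ this is Lemma 7(2) with $x^*=\tau+w$, because marks with another root have $\operatorname{Re}\ell(x^*)\ne0$.

For the constant group, consider all marks satisfying

$$\lambda\zeta+\mu w\in a\Omega,\qquad(1-\lambda)\zeta-\mu w\in b\Omega.$$

This collection is closed under taking partners, so its weights $\epsilon ab$ sum to zero. In the group with root $\tau$ we have $\lambda\zeta+\mu w=k(\zeta-\tau w)$, so that group contributes zero by the case already proved. What remains is (4) for the constant group.

*Step 2: some limit is infinite.* Let $B$ be the largest of the coefficients $a,b$ of the oblique pieces. Multiply (4) by $2(x-\zeta)^{-3}$ and sum over $\zeta$. By (2),

$$\sum_{\text{group}}\epsilon a\,\psi_b'(x-kw)\,\mathbf 1[kw\in a\Omega]=0 .$$

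Since $\psi_b'(x-kw)\sim-b^{-2}e^{-(x-kw)/b}$ as $x\to+\infty$, the slowest-decaying terms give

$$\sum_{\text{group},\ b=B}\epsilon a\,e^{kw/B}\,\mathbf 1[kw\in a\Omega]=0.\tag{5}$$

Define

$$G_a(u)=e^{u/B}\sigma(-u/a)\quad(a<B),\qquad G_B(u)=\sigma(u/B)-\tfrac12 .$$

In both cases $G_a$ has simple poles at $\omega\in a\Omega$ with residue $-ae^{\omega/B}$. By (5) the function

$$S(w)=\sum_{\text{group},\ b=B}\epsilon k\,G_a(kw)$$

is entire. For each $\delta>0$ it is bounded outside the $\delta$-neighborhood of finitely many arithmetic progressions. For small $\delta$ the components of that neighborhood are bounded, so $S$ is constant by the maximum principle and Liouville's theorem. Its limits as $w\to\pm\infty$ are opposite, hence $S\equiv0$.

Integrating $S$ from $0$ to $\ell(x_0)/k$ and summing over the groups yields

$$\sum_{\text{marks},\ b=B}\epsilon\int_0^{\ell(x_0)}G_a(u)\,du=0.\tag{6}$$

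Suppose all limits were finite. A piece with exactly one coefficient equal to $B$ would contribute to (6) the integral of a positive function over a nondegenerate interval. A piece with $a=b=B$ would contribute

$$\int_{\ell^-(x_0)}^{\ell^+(x_0)}\big(G_B(u)+G_B(x_0-u)\big)\,du,$$

which is positive because $G_B$ is odd and strictly increasing and $x_0>0$. Other pieces contribute nothing. This contradicts (6), so the number $N$ of infinite limits is positive.

*Step 3: counting signs.* Sum (4) over $|w|,|\zeta|\le T$. A mark is counted $(1+o(1))\,|k|T^2/(\pi^2ab)$ times as $T\to\infty$, so $\sum_{\text{group}}\epsilon|k|=0$. Consequently, for all real $x$,

$$\sum_{\text{finite limits}}\epsilon\,\big(|\lambda x+\mu|-|(1-\lambda)x-\mu|\big)=\sum_{\text{marks}}\epsilon\,|\ell(x)|=0.$$

For small $x$ the bracket equals $x\operatorname{sgn}\mu$ if $\mu\neq0$, and it is even in $x$ if $\mu=0$. Taking odd parts shows that $\epsilon\operatorname{sgn}\ell(0)$ sums to zero over the finite limits. Each infinite limit has $\epsilon\operatorname{sgn}\ell(0)=1$, and therefore

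$$\sum_{\text{all limits}}\epsilon\operatorname{sgn}\ell(0)=N>0.\tag{7}$$

*Step 4: a triple pole.* Write $p_0=\sum_{\text{all limits}}\epsilon E_\ell$, where

$$E_\ell(x)=\frac12\Big(\int_{-\infty}^{\ell(x)}-\int_{\ell(x)}^{\infty}\Big)\psi_a(u)\psi_b(x-u)\,du .$$

If $\ell(0)=0$, then $E_\ell$ is odd. If $\ell=\pm\infty$, then $E_\ell=\pm\frac12\psi_a*\psi_b$. If $0<\ell(0)<\infty$, then

$$E_\ell(x)=\tfrac12\,\psi_a*\psi_b(x)-\int_0^\infty\psi_a(\ell(x)+r)\,\psi_b(x-\ell(x)-r)\,dr .$$

The last integral is holomorphic in a vertical strip around $i\mathbb R$, since there the real parts of both arguments stay away from zero. The case $\ell(0)<0$ is symmetric. Hence $p_0(x)+p_0(-x)$ differs from

$$V:=\sum_{\text{all limits}}\epsilon\operatorname{sgn}\ell(0)\;\psi_a*\psi_b$$

by a function holomorphic in such a strip.

The Fourier transform of $\psi_a$ is $\pi as/\sinh(\pi as)$. Expanding the product of two such transforms in exponentials and inverting termwise gives the absolutely convergent series

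$$\psi_a*\psi_b(x)=4\pi ab\sum_{j,m\ge1\text{ odd}}\ \sum_\pm\big(\pi(ja+mb)\pm ix\big)^{-3}.$$

Thus $V$ is the sum of its principal parts, all of pure order three and located on $i\mathbb R$. By (7) we have $\int_{\mathbb R}V=N\neq0$. So $V$, and with it $p_0(x)+p_0(-x)$, has a triple pole on $i\mathbb R$.

On the other hand, $p_0$ equals the extended density minus $q$ minus $\sum_{c\ne0}p_c$. The density has at most double poles. For $c\neq0$ the poles of $p_c$ on $i\mathbb R$ are simple by Lemma 7(1). A term $\psi_a(x-c)\sigma(\ell(x))$ of $q$ can have a triple pole on $i\mathbb R$ only if $c=0$ and $\ell(0)=0$, and then its even part is $\frac12\psi_a$. So the even part of $p_0$ has at most double poles on $i\mathbb R$, a contradiction. ∎

*Proof of Theorem 1.* Let $Q=J_1\times J_2$. By Proposition 8, on every piece meeting $g^{-1}(Q)$ each component of $g$ depends on a single variable. Hence each Jacobian matrix of $g^{-1}$ on $Q$ is diagonal or antidiagonal.

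Since $g$ is a homeomorphism, all these determinants have the same sign. The Jacobians of two pieces sharing an edge agree along that edge, so their difference is singular. But for a diagonal $D$ and an antidiagonal $A$ whose determinants have the same sign,

$$\det(D-A)=\det D+\det A\ne0 .$$

Thus only one type occurs on the connected set $Q$. Up to the order of the coordinates, $g^{-1}(x)=(\phi_1(x_1),\phi_2(x_2))$ on $Q$, and the density of $g(Z)$ factorizes there. If $Q=\mathbb R^2$, each $\phi_i$ is a monotone bijection preserving the logistic law, so $\phi_i=\pm\mathrm{id}$. ∎

**Remark 9.** The proof of Proposition 8 does not use continuity of $f$, and in that generality it is special to two noise variables. The midrange and the median of three logistic variables have the same law [17]. Hence the discontinuous function equal to $(z_2+z_3)/2$ when $z_1$ lies between $z_2$ and $z_3$, and to $z_1$ otherwise, has an exactly logistic output.

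### 4.3 The Gaussian Link

Let $\varphi$ and $\Phi$ be the standard Gaussian density and CDF, and $\gamma_n$ the standard Gaussian measure on $\mathbb R^n$. A *moving polyhedron* $P(x)$ is defined by finitely many linear inequalities whose left sides are fixed and whose right sides are affine in $x$. The following lemma is proved in Appendix A.

**Lemma 10.** *Let $\ell_1,\dots,\ell_m$ be distinct, strictly increasing affine functions. Let each $F_k$ be a linear combination of functions $x\mapsto\gamma_n(P(x))$, with $P$ a moving polyhedron. If $\sum_k\varphi(\ell_k)F_k=0$ on an open interval, then all $F_k$ vanish on some open subinterval.*

We also use the Gaussian isoperimetric inequality with its equality case [18]: a set of Gaussian measure $\Phi(x)$ has Gaussian perimeter at least $\varphi(x)$, with equality only if it is a half-space up to a null set.

*Proof of Theorem 2.* Fix $i$ and write $f=g_i$ and $J=J_i$. The law of $f(Z)$ has no atom in $J$. So on each piece $P$ meeting $f^{-1}(J)$ we can write $f=a\langle v,z\rangle+c$, with $a>0$ and $v$ a unit vector. Let $P(x)$ be the orthogonal projection of $P\cap\{f=x\}$ onto $v^\perp$, which is a moving polyhedron. Comparing densities gives, for all but finitely many $x\in J$,

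$$\sum_P\frac1a\,\varphi\Big(\frac{x-c}a\Big)\,\gamma_{d_0-1}(P(x))=\varphi(x).\tag{8}$$

Suppose some piece has $(a,c)\ne(1,0)$. The total coefficient of $\varphi((x-c)/a)$ in (8) is then positive on an interval, contradicting Lemma 10. Hence $(a,c)=(1,0)$ on all these pieces.

The left side of (8) is now the Gaussian surface measure of $\{f=x\}$. So $\{f\le x\}$ has measure $\Phi(x)$ and perimeter at most $\varphi(x)$, and is a half-space up to a null set. Nested half-spaces are parallel. There is thus a unit vector $v_i$ such that, up to null sets,

$$\{g_i\le x\}=\{\langle v_i,z\rangle\le x\}\qquad\text{for all }x\in J_i,\tag{9}$$

the finitely many exceptional values following by monotone limits. Intersecting these events gives the Gaussian copula with correlations $\langle v_i,v_j\rangle$. If $J_i=\mathbb R$, then (9) and continuity give $g_i=\langle v_i,\cdot\rangle$. ∎

### 4.4 The Price of an Exact Tail Belief

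*Proof of Corollary 3.* By symmetry it suffices to treat the upper tails. Let $X=g(Z)$ and $J_1=J_2=(x_0,\infty)$. For the sigmoid link and $x>x_0$, Theorem 1 gives

$$\mathbb P(X_1>x,X_2>x)=\frac{\mathbb P(X_1>x,X_2>x_0)\,\mathbb P(X_1>x_0,X_2>x)}{\mathbb P(X_1>x_0,X_2>x_0)}=\mathcal O\big(\sigma(-x)^2\big).$$

For the Gaussian link, $v_1=v_2$ in (9) would force $g_1=g_2$ on a half-plane, which is impossible for a bijective ReLU network. So the joint tail is that of a Gaussian pair with correlation below one, which is tail independent [19]. ∎

**Example 11.** The benchmarks Gumbel(5) and Clayton(2) of [1] have upper coefficient $2-2^{1/5}\approx0.85$ and lower coefficient $2^{-1/2}\approx0.71$, respectively. Every flow in Corollary 3 that meets the corresponding tail beliefs has coefficient $0$ instead, whatever its size.

A Real NVP with input-dependent scales is not piecewise affine. We can treat the basic case, a constrained copula flow in the sense of [1] with one coupling layer.

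**Proposition 12.** *Let $\Psi=\sigma$ and $g(z)=(e^{s(z_2)}z_1+t(z_2),z_2)$, where $s,t$ are ReLU networks and $s$ is bounded below. If the flow is exact on $(0,1)^2$, then $s=t=0$.*

*Proof.* By Theorem 1 it suffices to show that $s$ is constant. Suppose it is not, and put $a=e^s$ and $a_0=\min a$. Comparing variances gives $\mathbb E\,a(Z_2)^2\le1$, so $a_0<1$. The identity

$$\sigma(x)=\mathbb E\,\sigma\big((x-t(Z_2))/a(Z_2)\big)$$

extends to $|\operatorname{Im}x|<\pi a_0$.

Let $z_0$ be a boundary point of $\{a=a_0\}$. On a one-sided neighborhood $W$ of $z_0$, the difference $a(z)-a_0$ is at least a positive multiple of $|z-z_0|$. Let $x\to t(z_0)+i\pi a_0$ vertically from below. The left side stays bounded, and $\operatorname{Im}\sigma(w)\geq0$ for $0\le\operatorname{Im}w<\pi$. By Fatou's lemma, $\operatorname{Im}\sigma(w(z))$ is integrable over $W$, where

$$w(z)=\frac{t(z_0)-t(z)+i\pi a_0}{a(z)}.$$

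However, both $|w(z)-i\pi|$ and $\pi-\operatorname{Im}w(z)$ are of exact order $|z-z_0|$. Since $\sigma(w)=(w-i\pi)^{-1}+\mathcal O(1)$, the function $\operatorname{Im}\sigma(w(z))$ is of exact order $1/|z-z_0|$, which is not integrable. ∎

## 5 Laplace Copula Flows: Exact Construction

In this section $\Psi$ has density $\rho(z)=\frac12e^{-|z|}$.

### 5.1 Exact Marginals with Tail Dependence

**Example 13.** For $0<a<1$ define $\tau$ by $e^{-\tau}=1-a^2$, and consider the coupling layer

$$g(z)=\big(az_1+t(z_2),\,z_2\big),\qquad t(z)=(z-\tau)_+-(-z-\tau)_+ .$$

By memorylessness, $t(Z_2)$ is $0$ with probability $a^2$ and standard Laplace otherwise. The characteristic function of $g_1(Z)$ is therefore

$$\frac1{1+a^2s^2}\Big(a^2+\frac{1-a^2}{1+s^2}\Big)=\frac1{1+s^2},$$

so the flow is exact on $(0,1)^2$. Both tail dependence coefficients equal $\mathbb P(aZ_1+|Z_2|>\tau)$. This is continuous in $a$, with limits $1$ and $0$ at the endpoints, and so takes every value in $(0,1)$.

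### 5.2 Exact Marginals with Arbitrary Dependence

The Laplace noise has constant density on the polygons $\|z\|_1=r$. Sliding the level curves of a network along these polygons therefore changes its output CDF *linearly*. We approximate the target first, and then cancel the marginal error by such a slide in a region far from the origin.

Write $\|f\|=\|f\|_\infty+\|\nabla f\|_\infty$. The next lemma, proved in Appendix A, makes the correction small while keeping it exact.

**Lemma 14.** *Let $\Theta(x,r)$ be a ReLU network supported in $[-R,R]\times[0,R]$, and put $E(x)=\int\Theta(x,r)e^{-r}dr$. Let $w$ be a smooth probability density with compact support in $(2R,3R)$. Then $E(x)w(r)e^r$ is a $\|\cdot\|$-limit of ReLU networks $\phi$ that are supported in $[-R,R]\times[2R,3R]$ and satisfy $\int\phi(x,r)e^{-r}dr=E(x)$ for all $x$.*

*Proof of Theorem 4.* *Step 1: a smooth target.* Let $m_{jk}$ be the masses that $C$ gives to the cells of an $n\times n$ grid. The checkerboard densities with these masses converge in $L^1$ to the density of $C$. For $0<\eta<1$, choose smooth probability densities $b_j\le(1+\eta/3)n$ compactly supported in $((j-1)/n,j/n)$. Then

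$$1+(1-\eta)\sum_{j,k}(m_{jk}-n^{-2})\,b_j(u)\,b_k(v)$$

is a positive copula density, and it tends in $L^1$ to the checkerboard density as $\eta\to0$. We may thus assume that the density of $C$ is smooth, positive, and equal to $1$ near the boundary of the square.

Let $H(\cdot\mid v)$ be the conditional quantile function of the first coordinate given the second, and set

$$G(z)=\Psi^{-1}\big(H(\Psi(z_1)\mid\Psi(z_2))\big).$$

The map $(G,z_2)$ generates $C$. Moreover $G$ is $C^1$, $\inf\partial_1G>0$, and $G=z_1$ outside a compact set.

Suppose ReLU networks $f$ satisfy $\|f-G\|\to0$. Then $(f,z_2)$ is eventually bijective. The conditional density of $f(Z)$ at $x$ given $Z_2=z_2$ is $\rho(z_1)/\partial_1f(z)$, where $f(z)=x$, and it converges uniformly to its analogue for $G$. Hence the density of $f(Z)$ converges uniformly to $\rho$, and by Scheffé's lemma the joint laws converge in total variation. It remains to find such networks with $f(Z)$ exactly Laplace.

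*Step 2: interpolation.* Take a fine square grid containing the axes, and cut each square along the diagonal on which $\|z\|_1$ is not constant. Let $f_0$ interpolate $G$ on these triangles. Perturb the values slightly at the vertices of the finitely many triangles where $f_0\not\equiv z_1$, so that $|\partial_1f_0|\ne|\partial_2f_0|$ on every triangle. We can make $\|f_0-G\|$ arbitrarily small. There is a fixed $R$ such that $\|z\|_1<R$ and $|f_0(z)|<R$ wherever $f_0(z)\ne z_1$.

Put

$$\Theta(x,r)=\int_{\|z\|_1=r}\big(\mathbf 1[f_0(z)\le x]-\mathbf 1[z_1\le x]\big)\,|dz_1| .$$

Only finitely many triangles contribute. On each of them both $(f_0,\|z\|_1)$ and $(z_1,\|z\|_1)$ are affine coordinate systems, and no edge lies in a level set of $\|z\|_1$. Each contribution is therefore continuous and piecewise affine in $(x,r)$. So $\Theta$ is a ReLU network supported in $[-R,R]\times[0,R]$, and

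$$\mathbb P(f_0(Z)\le x)-\Psi(x)=\frac14\int\Theta(x,r)e^{-r}dr=:\frac14E(x).$$

By Step 1, $\|E\|\to0$ as $\|f_0-G\|\to0$.

*Step 3: correction.* Fix $w$ and take $\phi$ from Lemma 14. Since $\|E\|\to0$, we can arrange $\|\phi\|\to0$. On the upper half-plane use the coordinates $(z_1,r)$ with $r=|z_1|+z_2$. In the rectangle $|z_1|\le R$, $2R\le r\le3R$ we have $f_0=z_1$. There we define $f$ by

$$f=x\iff z_1=x-\phi(x,r),$$

and elsewhere we put $f=f_0$. For small $\|\phi\|$ the map $(x,r)\mapsto(x-\phi(x,r),r)$ is a piecewise affine homeomorphism of the rectangle that fixes its boundary. So $f$ is a ReLU network, and $\|f-G\|\to0$. Finally, the noise has density $\frac14e^{-r}$ in these coordinates, whence

$$\mathbb P(f(Z)\le x)=\mathbb P(f_0(Z)\le x)-\frac14\int\phi(x,r)e^{-r}dr=\Psi(x)$$

for every $x$. ∎

**Properties.** The network $g$ and its inverse are both triangular ReLU networks, and the Jacobian determinant of $g$ is $\partial_1f$. Sampling and likelihood evaluation thus need no numerical integration. Composed with any marginal flow, the resulting copula flow meets all the tail beliefs exactly.

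## 6 Conclusion

For ReLU networks, the cost of exactly uniform marginals depends on the link. The sigmoid leaves only independence and the Gaussian link only Gaussian copulas, while the Laplace link leaves a dense family. Within this class, the correction of the marginals asked for in [1] is impossible with the sigmoid unless all dependence is given up, and it becomes possible after a change of link.

Our rigidity results concern exact equality and give no lower bound on the marginal error at a given network size. They do not cover deep Real NVPs with input-dependent scales, or sigmoid flows in dimension three and higher. We also do not know whether the networks in Theorem 4 can be taken to be Real NVPs, as the one in Example 13 is.

## A Proofs

*Proof of Lemma 7.* Fix a large open disc $\Delta$ centered at $0$ and one integral (3), and put $v=x-c-u$. Replace any infinite limit by $\pm T$, where $T$ exceeds $|c|$ plus the radius of $\Delta$. This changes the integral by a function holomorphic on $\Delta$. Choose $L$ such that $|\operatorname{Im}u|,|\operatorname{Im}v|<L$ at both limits for all $x\in\Delta$.

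By (2), the principal part of the integrand at $u=\omega\in a\Omega$ is

$$-\frac{a\,\psi_b(x-c-\omega)}{(u-\omega)^2}+\frac{a\,\psi_b'(x-c-\omega)}{u-\omega}.$$

The same formula with $(u,a)$ and $(v,b)$ exchanged holds at $v=\omega\in b\Omega$. Subtract all these principal parts with $|\omega|\le L$. On the convex set $\{|\operatorname{Im}u|,|\operatorname{Im}v|<L\}$ the remainder is meromorphic in $(u,x)$, with poles only along finitely many hyperplanes $x=\text{const}\in c+i\mathbb R$. Its integral along the straight segment between the limits is therefore meromorphic on $\Delta$, with poles only on $\operatorname{Re}x=c$.

For real $x$, the principal parts integrate to a sum, over marks and poles $\omega\in a\Omega$, of terms

$$\epsilon a\Big(\frac{\psi_b(x-c-\omega)}{\ell(x)-\omega}+\psi_b'(x-c-\omega)\log(\ell(x)-\omega)\Big),$$

together with like terms from the artificial limits $\pm T$. For artificial limits and constant marks, $\ell-\omega$ has no zero in $\Delta$, so the logarithm is holomorphic there. Summing over pieces, we obtain on the real diameter of $\Delta$

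$$p_c(x)=M_c(x)+\sum_{x^*\in\Delta}D_{c,x^*}(x)\log(x-x^*),\qquad D_{c,x^*}(x)=\sum\epsilon a\,\psi_b'\big(x-c-\ell(x^*)\big).$$

The first sum is over finitely many non-real points. The second is over the nonconstant marks of intercept $c$ with $\ell(x^*)\in a\Omega$. The function $M_c$ is meromorphic on $\Delta$, and its poles off $\operatorname{Re}x=c$ are simple.

Since the density and $q$ are meromorphic, so is $\sum_cp_c$. Continuing it around a single point $x^*$ gives $\sum_cD_{c,x^*}=0$. The poles of $D_{c,x^*}$ lie on $\operatorname{Re}x=c$, and these lines are disjoint, so no $D_{c,x^*}$ has a pole. By (2), the coefficient of $(x-c-\zeta)^{-3}$ in $D_{c,x^*}$ is twice the sum in assertion 2, which proves that assertion. Again by (2), $D_{c,x^*}$ is the sum of its principal parts, so it vanishes. Hence $p_c=M_c$. As $\Delta$ was arbitrary, assertion 1 follows. ∎

*Proof of Lemma 10.* *Step 1: iterated integrals.* Let $P(x)=\{z:\langle v_j,z\rangle\le h_j(x)\text{ for all }j\}$ be a moving polyhedron in $\mathbb R^n$. On a suitable subinterval, either $P(x)$ is null throughout, or we may assume that the $v_j$ are unit vectors and the bounding hyperplanes are distinct. On a further subinterval,

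$$\frac d{dx}\gamma_n(P(x))=\sum_jh_j'\,\varphi(h_j(x))\,\gamma_{n-1}(P_j(x)).$$

Here $P_j(x)$, the projection of the $j$-th facet onto $v_j^\perp$, is again a moving polyhedron. Constant $h_j$ contribute nothing.

Enlarge the list $\ell_1,\dots,\ell_m$ to contain, up to sign, all nonconstant affine functions arising in this recursion, and put $e_k=\varphi(\ell_k)$. For words $w$ in the letters $1,\dots,m$ define the entire functions

$$A_\emptyset=1,\qquad A_{kw}(x)=\int_0^xe_kA_w .$$

By induction on $n$, on some subinterval every $F_k$ is a linear combination of the $A_w$ with constant coefficients.

*Step 2: Liouville's argument.* Let $K=\mathbb C(x,e_1,\dots,e_m)$, a field closed under differentiation. We claim that $y'=\sum_k\alpha_ke_k$, with $y\in K$ and $\alpha_k\in\mathbb C$, forces all $\alpha_k=0$.

The polynomials $(\ell_k(0)^2-\ell_k^2)/2$ are distinct and nonzero. Choose a $\mathbb Z$-basis $q_1,\dots,q_r$ of the additive group they generate, and put $t_j=e^{q_j}$. Exponentials of distinct polynomials without constant term are linearly independent over $\mathbb C(x)$, so the $t_j$ are algebraically independent over $\mathbb C(x)$. Hence $K$ embeds in the field of iterated Laurent series in $t_1,\dots,t_r$ over $\mathbb C(x)$, where differentiation acts on each monomial separately.

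The $e_k$ are constant multiples of distinct monomials. Comparing coefficients gives rational functions $y_k$ with

$$y_k'-\ell_k\ell_k'\,y_k=\alpha_k .$$

A pole of $y_k$ would produce a pole on the left, and a nonzero polynomial $y_k$ would produce a nonconstant polynomial. So $y_k=0$ and $\alpha_k=0$.

*Step 3: independence, following [15].* We show that the $A_w$ are linearly independent over $K$. Order words by length and then lexicographically. If a nontrivial relation $\sum_uc_uA_u=0$ exists, choose one whose largest word $w$ is minimal, with $c_w=1$. Clearly $w$ is nonempty, say $w=kv$.

Differentiation gives a relation with coefficients $c_u'+\sum_je_jc_{ju}$. It involves only words smaller than $w$, so all these coefficients vanish. For $u$ of the same length as $w$, this says that $c_u$ is constant. For $u=v$ it gives $c_v'=-\sum_jc_{jv}e_j$ with $c_{kv}=1$, contradicting Step 2.

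Finally, write $F_k=\sum_w\beta_{k,w}A_w$. The hypothesis and Step 3 give $\sum_k\beta_{k,w}e_k=0$ for each $w$. By Step 2 with $y=0$, all $\beta_{k,w}$ vanish. ∎

*Proof of Lemma 14.* For small $\delta>0$ put $w_\delta(r)=\int_r^{r+\delta}w$, so that $\sum_{j\in\mathbb Z}w_\delta(r+j\delta)=1$. Triangulate $[-R,R]\times[0,R]$ so that $\Theta$ is affine on each triangle, and refine by repeated midpoint subdivision. Let $\Theta_j$ be the piecewise affine interpolant of $\Theta(x,r)\,w_\delta(r+j\delta)$, extended by zero. Only finitely many $\Theta_j$ are nonzero. Interpolation is linear and reproduces $\Theta$, so $\sum_j\Theta_j=\Theta$.

Define

$$\phi(x,r)=\sum_je^{j\delta}\,\Theta_j(x,r-j\delta).$$

This is a ReLU network with $\int\phi\,e^{-r}dr=\sum_j\int\Theta_j\,e^{-r}dr=E$. It has the required support once $\delta$ and the mesh are small.

The interpolated functions are smooth on each initial triangle, and midpoint subdivision preserves the shapes of the triangles. So for fixed $\delta$, as the mesh tends to zero, $\phi$ converges in $\|\cdot\|$ to

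$$e^r\cdot\frac{w_\delta(r)}\delta\cdot\delta\sum_je^{-(r-j\delta)}\,\Theta(x,r-j\delta).$$

As $\delta\to0$, the factor $w_\delta/\delta$ tends to $w$ in $C^1$. The last factor is a Riemann sum for $E(x)$. The function $e^{-r}\Theta$ and its two partial derivatives have variation in $r$ bounded uniformly in $x$. Hence the Riemann sum and its partial derivatives in $x$ and $r$ converge uniformly, outside null sets, to $E$, $E'$ and $0$. The product therefore tends to $E(x)w(r)e^r$ in $\|\cdot\|$. ∎
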